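# Facility Location for Selfish Commuters and the Square Root of the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Facility Location for Selfish Commuters, introduced by Lianeas, Mertzanidis and Nikolidaki, a planner pays for opening facilities in a congestible network and for the travel time of commuters who reach them at equilibrium. We study cost functions that are polynomials of degree at most $d$ with nonnegative coefficients, for which the Price of Anarchy is $\Theta(d/\ln d)$. On undirected networks with any number of sources we give a polynomial-time $O(\sqrt{d/\ln d})$-approximation, and we prove that this is optimal up to a constant factor unless P = NP. The approximation threshold thus has the order of the square root of the Price of Anarchy. With a single source, in directed or undirected networks, the threshold falls to $\Theta(\log d)$. With centrally routed commuters on undirected networks it is $(1+o(1))\ln d$.

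## 1 Introduction

The time needed to reach a school or a hospital depends on who else is on the road. Lianeas, Mertzanidis and Nikolidaki [16] brought this effect into Facility Location. In their model, demands travel to open facilities through a network whose edge costs depend on the traffic, and the objective is the opening cost plus the routing cost. In *Facility Location for Congesting Commuters* (FLCC) the planner chooses the routes. In *Facility Location for Selfish Commuters* (FLSC) the commuters choose them, and the planner pays for the resulting equilibrium.

For nondecreasing cost functions, [16] gives an additive approximation scheme for one source and Lipschitz costs. It returns an approximate equilibrium, in time exponential in the maximum path length. For many sources, the authors exhibit obstacles to local search, linear programming and sparsification, and the best ratio they report is $O(n)$ on $n$ nodes.

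Any algorithm for FLCC can be used for FLSC if one multiplies its ratio by the Price of Anarchy, as [16] does for nonincreasing costs. There is reason to expect that this loss is necessary. When the planner deletes edges instead of opening facilities, and the costs are polynomials of degree $d$, no efficient algorithm beats the Price of Anarchy by more than a constant factor unless P = NP [22]. We ask how well FLSC can be approximated, and how much of its difficulty is due to selfishness.

**Contribution:** All our results concern polynomial cost functions of degree at most $d$ with nonnegative coefficients. Our main result is that on undirected networks FLSC has a polynomial-time $O(\sqrt{d/\ln d})$-approximation (Theorem 2) and is NP-hard to approximate within $\Omega(\sqrt{d/\ln d})$ (Theorem 3). The algorithm allows arbitrary demands and opening costs, and its guarantee holds at exact equilibria. The hardness holds even when all nodes have the same opening cost.

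The algorithm uses the fact that the equilibrium cost is the derivative of the optimal Beckmann potential with respect to the volume of traffic. The optimal potential is supermodular in the set of facilities. We open more facilities than the potential alone would justify, until the potential for slightly increased traffic can hardly be lowered by adding the optimal facilities. This controls the derivative. Balancing the extra opening cost against the remaining error produces the square root.

Our second result is that the square root arises only when selfishness and multiple sources occur together. The table gives the approximation thresholds, assuming P ≠ NP. The entries other than the main one follow from Corollary 1 and Theorems 4 and 5.

| | FLCC | FLSC |
|---|---|---|
| Many sources, undirected | $\ln d\pm O(\ln\ln d)$ | $\Theta(\sqrt{d/\ln d})$ |
| One source, directed or undirected | $\Theta(\log d)$ | $\Theta(\log d)$ |

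For affine costs on undirected networks we obtain the ratios $3.75$ for FLCC and $4$ for FLSC. On directed networks with source set $S$, our ratio for FLSC is $O(\log|S|+\sqrt{d/\ln d})$. The logarithm is unavoidable there, since constant cost functions already encode Set Cover [7].

**Related Work:** With constant costs on an undirected network, both problems are Metric Uncapacitated Facility Location. See [12] for its $1.463$ hardness, [15] for a $1.488$-approximation, and [13] for recent work on this gap. Our greedy procedure and its analysis are the greedy augmentation and cost scaling of Guha and Khuller [12] and Charikar and Guha [5], stated for supermodular functions. Rerouting along the difference of the current and the optimal flow is familiar from local search for capacitated and Universal Facility Location [18, 17], where congestion occurs at the facilities. Edge capacities appear in Simultaneous Source Location, for which Andreev et al. [1] give an algorithm with polylogarithmic capacity violation.

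The Price of Anarchy is $4/3$ for affine costs [23] and $\Theta(d/\ln d)$ for degree $d$ [21]. The idea of comparing with a flow that carries more traffic goes back to Roughgarden and Tardos [23]. Among design problems under selfish routing, edge deletion has threshold $\Theta(d/\ln d)$ [22] and budgeted network improvement has an $O(d/\ln d)$-approximation [4]. Continuous capacity design has a constant-factor approximation [10].

Our basic tools are also known. The lattice arguments of Lemma 1 follow Topkis [24] and Granot and Veinott [11]. The dependence of equilibria on the demand, including the derivative formula behind Lemma 2, is studied in [6, 8]. Lemma 12 is a version of Feige's construction [9].

## 2 Preliminaries

We use the model of [16]. An instance has a directed or undirected network $G(V,E)$ with $n$ nodes, demands $w_v\ge0$, opening costs $B_v\ge0$, and cost functions $\ell_e$. The sources are $S=\{v:w_v>0\}$, and $B(F)=\sum_{v\in F}B_v$. All data are rational.

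**Cost functions.** Each $\ell_e$ is a polynomial of degree at most $d\ge1$, given by its $d+1$ nonnegative coefficients. We put $p=d+1$. Note that $\ell_e(yx)\le y^d\ell_e(x)$ for $y\ge1$. Asymptotic expressions in $d$ refer to $d\ge2$.

**Flows and Costs.** A set $F\subseteq V$ is feasible if every source has a path to $F$. A feasible flow $x$ distributes each demand over such paths. The load $x_e$ counts the traffic on $e$, in both directions if $e$ is undirected. The routing cost is $RC(x)=\sum_e x_e\ell_e(x_e)$.

**Equilibria.** A feasible flow is a Nash flow if every path that is assigned positive flow is a cheapest path from its source to $F$. Nash flows are exactly the feasible flows that minimize the Beckmann potential $\sum_e\int_0^{x_e}\ell_e$ [3]. They all have the same routing cost (see Lemma 2), which we denote by $EQ(F)$.

**Solutions and Objective.** FLSC asks for a feasible $F$ minimizing $B(F)+EQ(F)$. FLCC asks for a feasible $F$ and a feasible flow $x$ minimizing $B(F)+RC(x)$. Our algorithms solve convex minimum cost flow problems. We treat these solutions as exact and account for finite precision in Appendix A.

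**Label Cover.** An instance is a biregular bipartite graph with sides $U,Z$, alphabets $\Sigma_U,\Sigma_Z$, and a map $\rho_{uz}:\Sigma_U\to\Sigma_Z$ for each edge. A labeling $A$ satisfies the edge $uz$ if $\rho_{uz}(A(u))=A(z)$. The value of the instance is the largest fraction of edges that a labeling satisfies.

**Theorem 1 ([2, 19], in the regular form of [9]).** *There is a constant $c$ such that, for every fixed $\gamma\in(0,1/2]$, it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\gamma$, with alphabets of size at most $\gamma^{-c}$.*

## 3 Prices, Equilibria and Greedy Opening

It is convenient to let nodes absorb flow at a price per unit. An open facility is then a node of price zero.

Orient the edges. A signed flow is a vector $f\in\mathbb R^E$, restricted to $f\ge0$ in a directed network. Write $\partial f(v)$ for its net outflow at $v$. Let $c(f)=\sum_e c_e(|f_e|)$, where each *edge cost* $c_e$ is a polynomial of degree at most $p$ with nonnegative coefficients and $c_e(0)=0$. We will use the *total costs* $x\ell_e(x)$ and the *Beckmann costs* $\int_0^x\ell_e$. For prices $\pi\in[0,\infty]^V$ define
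$$M(w,\pi)=\min\Big\{c(f)+\sum_v\pi_v\lambda_v\ :\ \lambda=w-\partial f\ge0\Big\},$$
where $\infty\cdot0=0$. Here $\lambda_v$ is the amount absorbed at $v$.

Let $[P]_A$ be the price vector equal to $P$ on $A$ and $\infty$ elsewhere, and write $M(w,F)=M(w,[0]_F)$. By flow decomposition, $M(w,F)$ is the minimum of $\sum_ec_e(x_e)$ over the feasible flows for $F$. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum.

When $M(w,\pi)$ is finite, convex duality [20] gives
$$M(w,\pi)=\max_{\varphi\in\mathbb R^V,\ \varphi\le\pi}D(\varphi),\qquad D(\varphi)=w\cdot\varphi-\sum_{e=(u,v)}c_e^*(\varphi_u-\varphi_v).\tag{1}$$
Here $c_e^*(\xi)=\sup_x\{\xi x-c_e(|x|)\}$, with $x\ge0$ in a directed network. The maximum is attained because the primal has linear constraints and a finite convex objective. We call a maximizer a *dual optimum*.

**Lemma 1.**

*(a) $M(w,\pi\wedge\pi')+M(w,\pi\vee\pi')\ge M(w,\pi)+M(w,\pi')$.*

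*(b) If $\pi\le\pi'$ have dual optima $\varphi,\varphi'$, then $\varphi\wedge\varphi'$ is a dual optimum for $\pi$.*

*(c) Let $r\ge0$. If a flow $g$ for the demands $w+r$ absorbs at most $r_v$ at every $v\notin F$, then $M(w,F)\le c(g)$.*

*Proof.* On each edge, the differences of $\varphi\wedge\varphi'$ and $\varphi\vee\varphi'$ lie between those of $\varphi$ and $\varphi'$ and have the same sum. Since $c_e^*$ is convex,
$$D(\varphi\wedge\varphi')+D(\varphi\vee\varphi')\ge D(\varphi)+D(\varphi').$$
Applying this to dual optima proves (a) when its right side is finite. Otherwise both sides are infinite. In (b), $\varphi\vee\varphi'$ is feasible for $\pi'$, so $D(\varphi\vee\varphi')\le D(\varphi')$ and hence $D(\varphi\wedge\varphi')\ge D(\varphi)$.

For (c), subtract from $w+r$ the amounts absorbed outside $F$. The remaining demands are at least $w$, and $g$ routes them to $F$. Decompose $g$ into paths and discard the surplus. ∎

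From now on, $\Psi_F(y)$ denotes $M(yw,F)$ under the Beckmann costs.

**Lemma 2.** *Let $F$ be feasible.*

*(a) If $\varphi$ is a dual optimum for $\Psi_F(1)$, then every Nash flow has routing cost $w\cdot\varphi$.*

*(b) If $F\subseteq H$, then $EQ(H)\le EQ(F)$.*

*(c) We have $\Psi_F(1)\le EQ(F)$, and for $y\ge1$,*
$$(y-1)\,EQ(F)\ \le\ \Psi_F(y)-\Psi_F(1)\ \le\ \frac{y^p-1}{p}\,EQ(F).$$

*Proof.* Let $x$ be a Nash flow. For every $y>0$, the vector $\varphi$ is dual feasible and the flow $yx$ is primal feasible for the demands $yw$. Hence
$$(y-1)\,w\cdot\varphi\ \le\ \Psi_F(y)-\Psi_F(1)\ \le\ \sum_e\int_{x_e}^{yx_e}\ell_e .$$
The outer expressions are differentiable in $y$ and agree at $y=1$. So their derivatives agree there, which is (a).

For $y\ge1$ each integral is at most $x_e\ell_e(x_e)\int_1^yu^d\,du$. Also $\int_0^{x_e}\ell_e\le x_e\ell_e(x_e)$. This proves (c).

If $\psi$ is a dual optimum for $\Psi_H(1)$, then so is $\psi\wedge\varphi$, by Lemma 1(b). Thus $EQ(H)=w\cdot(\psi\wedge\varphi)\le w\cdot\varphi$, which is (b). ∎

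If $M(w,\pi)<\infty$, then the set function $\Phi(A)=M(w,\pi\wedge[P]_A)$ is finite and nonincreasing. By Lemma 1(a) it is supermodular.

For such a $\Phi$ and a scale $\sigma>0$, the procedure $\mathrm{Greedy}(\Phi,\sigma)$ starts from $A=\{v:B_v=0\}$. It repeatedly adds a node $v\notin A$ maximizing
$$\frac{\Phi(A)-\Phi(A\cup\{v\})}{\sigma B_v},$$
and it stops when no ratio exceeds $1$.

**Lemma 3.** *For every $X\subseteq V$ and $t\ge0$, the output $A$ of $\mathrm{Greedy}(\Phi,\sigma)$ satisfies*

*(a) $\Phi(A)-\Phi(A\cup X)\le\sigma B(X)$;*

*(b) $\sigma B(A)+\Phi(A)\le t\sigma B(X)+(1-e^{-t})\Phi(X)+e^{-t}\Phi(\emptyset)$.*

*Proof.* Let $A_0,\dots,A_k=A$ be the successive sets. Let $r_j>1$ be the ratio chosen at $A_j$ for $j<k$, and put $r_k=1$. By supermodularity, adding $X$ saves at most the sum of the savings of its members. Therefore
$$\Phi(A_j)-\Phi(X)\le\Phi(A_j)-\Phi(A_j\cup X)\le r_j\,\sigma B(X).\tag{2}$$
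The case $j=k$ gives (a).

Let $\psi$ interpolate the points $(\sigma B(A_j),\Phi(A_j))$ linearly, and continue it with slope $-1$. Its slopes are the numbers $-r_j$, so $b+\psi(b)\ge\sigma B(A)+\Phi(A)$ for all $b\ge0$.

If $B(X)=0$, then $X\subseteq A_0$, and $b=0$ gives (b). Otherwise (2) implies $\psi'\le-(\psi-\Phi(X))/(\sigma B(X))$ on every piece. Integrating gives
$$\psi(t\sigma B(X))\le\Phi(X)+e^{-t}\big(\Phi(\emptyset)-\Phi(X)\big).$$
Now take $b=t\sigma B(X)$. ∎

## 4 Instances with Many Sources

We first treat centrally routed flows, comparing with solutions that must carry slightly more traffic. We then use this as the first step of the algorithm for selfish commuters.

### Competing with Slightly More Traffic

For $\varepsilon\in(0,1]$, let $\beta(\varepsilon)$ be the solution $\beta>1$ of
$$\beta-\ln\beta=1+\ln(2+2/\varepsilon).$$

**Lemma 4.** *Consider an undirected network with edge costs $c$. For $\varepsilon\in(0,1]$ and fixed $\eta\in(0,1/3]$, one can find in polynomial time a set $F$ such that every feasible $X$ satisfies*
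$$B(F)+M(w,F)\le\frac{\beta(\varepsilon)B(X)+M((1+\varepsilon)w,X)}{1-2\eta}.$$

*Proof.* Put $\beta=\beta(\varepsilon)$ and
$$\delta=\frac{\varepsilon}{2+\varepsilon},\qquad q=e^{1-\beta},\qquad\kappa=(1-q)(1-\delta),\qquad\sigma=\frac{\kappa\beta}{\beta-1}.$$
Then $(1-\delta)(1+\varepsilon)=1+\delta$ and $q(1+1/\delta)=1/\beta$. Moreover $\beta\ge2$, $q\le1/4$ and $\delta\le1/3$, so $\max(1,\sigma)\le2\kappa$.

We perform a local search on $T(F)=\sigma B(F)+M(w,F)$, starting from $F=S$. A move places a small artificial demand on each open facility and replaces its opening cost by a price.

*The move.* Let $f$ attain $R=M(w,F)$, with absorptions $\lambda$. Set $\pi_v=\sigma B_v/(\delta\lambda_v)$ if $\lambda_v>0$, and $\pi_v=\infty$ otherwise. Define
$$\Phi(A)=M(w+\delta\lambda,\ \pi\wedge[0]_A)$$
and compute $A=\mathrm{Greedy}(\Phi,\sigma)$. Let $g$ attain $\Phi(A)$, with absorptions $\mu$. The new set is
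$$F'=A\cup\{v:\mu_v>\delta\lambda_v\}.$$
Lemma 1(c) gives $M(w,F')\le c(g)$. Every $v\in F'\setminus A$ contributes $\pi_v\mu_v\ge\sigma B_v$ to $\Phi(A)$. Hence
$$T(F')\le\sigma B(A)+\Phi(A).$$

*Its gain.* Using $f$ and absorbing the artificial demands in place shows that
$$\Phi(\emptyset)\le R+(1+1/\delta)\sigma B(F).$$
Let $f^*$ attain $R^*=M((1+\varepsilon)w,X)$, with absorptions $\lambda^*$. The signed flow $(1-\delta)f^*-\delta f$ is allowed because the network is undirected. Its net outflow is
$$(1+\delta)w-(1-\delta)\lambda^*-\delta(w-\lambda)=w+\delta\lambda-(1-\delta)\lambda^*,$$
so it routes $w+\delta\lambda$ to $X$. Since $c$ is convex and even, $\Phi(X)\le(1-\delta)R^*+\delta R$.

Lemma 3(b) with $t=\beta-1$ now yields
$$\begin{aligned}T(F')&\le\kappa\beta B(X)+\kappa R^*+(1-\kappa)R+(\sigma-\kappa)B(F)\\&=T(F)-\kappa\big(B(F)+R-\beta B(X)-R^*\big).\end{aligned}$$

We replace $F$ by $F'$ as long as $T(F')<(1-\eta)T(F)$. At termination,
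$$\kappa\big(B(F)+R-\beta B(X)-R^*\big)\le\eta T(F)\le2\eta\kappa\,(B(F)+R),$$
which is the claim. Since $T$ decreases geometrically, the number of moves is polynomial. ∎

In a directed network a flow cannot be reversed, so we place the prices on the sources.

**Lemma 5.** *In any network with edge costs $c$, for $\varepsilon\in(0,1]$ and $a=|S|(1+1/\varepsilon)$, one can find in polynomial time a set $F$ such that every feasible $X$ satisfies*
$$B(F)+M(w,F)\le3\big(\ln(2a)\,B(X)+M((1+\varepsilon)w,X)\big).$$

*Proof.* Start from $F=S$. Let $C=B(F)+M(w,F)$, and stop if $C=0$. Put $\pi_s=C/(\varepsilon w_s)$ for $s\in S$ and $\pi_v=\infty$ elsewhere. Let $\Phi(A)=M((1+\varepsilon)w,\pi\wedge[0]_A)$ and $A=\mathrm{Greedy}(\Phi,1)$.

Suppose that $B(A)+\Phi(A)\le5C/6$. Then a flow attaining $\Phi(A)$ absorbs at most $\varepsilon w_v$ at each $v\notin A$. By Lemma 1(c), $B(A)+M(w,A)\le5C/6$. We replace $F$ by $A$ and repeat.

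Otherwise we stop. The zero flow shows that $\Phi(\emptyset)\le aC$. So Lemma 3(b) with $t=\ln(2a)$ gives
$$5C/6<\ln(2a)B(X)+M((1+\varepsilon)w,X)+C/2,$$
as required. ∎

**Corollary 1.** *FLCC with degree-$d$ costs has a polynomial-time approximation with ratio $\ln d+\ln\ln d+O(1)$ on undirected networks, and $O(\log(|S|d))$ on directed networks. For affine costs on undirected networks, FLCC has a $3.75$-approximation and FLSC has a $4$-approximation.*

*Proof.* Use the total costs, and note that $M((1+\varepsilon)w,X)\le(1+\varepsilon)^pM(w,X)$. Taking $\varepsilon=1/p$ gives the first two claims. In Lemma 4 we take $\eta=1/(3p)$, which increases the bound on the number of moves only by a factor $O(p)$.

For affine FLCC take $\varepsilon=0.93$ and $\eta$ small. Then $\beta(\varepsilon)<3.745$ and $(1+\varepsilon)^2<3.73$.

For affine FLSC use the edge costs $\frac43x\ell_e(x)$, so that $EQ(F)\le M(w,F)$ by [23]. With $\varepsilon=0.72$, both $\beta(\varepsilon)$ and $\frac43(1+\varepsilon)^2$ are below $3.95$. ∎

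### The Algorithm

The algorithm plans for slightly more traffic than there is, and it treats facilities as much cheaper than they are.

**Algorithm 1 (selfish commuters).**

1. Set $\tau=\dfrac{\ln p}{2p}$, $\ y=1+\tau$ and $\theta=\sqrt\tau$.
2. Apply Lemma 4 with $\eta=1/3$, or Lemma 5 if the network is directed. Use the Beckmann costs, the demands $yw$, the opening costs $\theta B$, and $\varepsilon=1/p$. Call the result $F_0$.
3. Let $\Phi(A)=\Psi_{F_0\cup A}(y)$, and return $F=F_0\cup\mathrm{Greedy}(\Phi,\theta)$.

### The Analysis

Fix any feasible $X$. Let $\Lambda=\beta(1/p)$ in the undirected case and $\Lambda=\ln(2|S|(p+1))$ in the directed case. Observe that $y^p\le\sqrt p$.

**Lemma 6.** $B(F)\le3\Lambda B(X)+9\,EQ(X)/\theta$.

*Proof.* By Lemma 2(c),
$$\Psi_X\big((1+1/p)y\big)\le\big(1+e/\sqrt p\big)\,EQ(X)\le3\,EQ(X).$$
Lemma 3(b) with $t=0$, followed by the guarantee of Step 2, gives
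$$\theta B(F)\le\theta B(F_0)+\Psi_{F_0}(y)\le3\big(\Lambda\theta B(X)+3\,EQ(X)\big).$$
Divide by $\theta$. ∎

**Lemma 7.** $EQ(F)\le\big(B(X)+2\,EQ(X)\big)/\theta$.

*Proof.* Let $H=F\cup X$. Lemma 3(a) gives $\Psi_F(y)\le\Psi_H(y)+\theta B(X)$, while $\Psi_F(1)\ge\Psi_H(1)$. Apply the lower bound of Lemma 2(c) to $F$ and the upper bound to $H$:
$$\begin{aligned}\tau\,EQ(F)&\le\Psi_F(y)-\Psi_F(1)\\&\le\theta B(X)+\Psi_H(y)-\Psi_H(1)\\&\le\theta B(X)+EQ(H)/\sqrt p .\end{aligned}$$
By Lemma 2(b), $EQ(H)\le EQ(X)$. Divide by $\tau=\theta^2$ and use $\theta\sqrt p=\sqrt{(\ln p)/2}\ge1/2$. ∎

Together the two lemmas give
$$B(F)+EQ(F)\le(3\Lambda+1/\theta)\,B(X)+(11/\theta)\,EQ(X),$$
where $1/\theta=\sqrt{2p/\ln p}$. This proves the following.

**Theorem 2.** *For cost functions of degree at most $d$ with nonnegative coefficients, Algorithm 1 runs in polynomial time. It approximates FLSC within $O(\sqrt{d/\ln d})$ on undirected networks, and within $O(\log|S|+\sqrt{d/\ln d})$ on directed networks.*

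## 5 A Matching Lower Bound

We create a gap of order $\alpha$ using degree $O(\alpha^2\ln\alpha)$. A unit of demand at a *hub* shares a steep edge with side traffic of volume about $1/\alpha$, which comes from many *gates*. The commuters at the gates pay $\Theta(\alpha)$ each, so their total cost is constant.

A correct choice of facilities diverts a $1/\alpha$ fraction of the side traffic. The load on the steep edge then changes by only $\Theta(1/\alpha^2)$, but this changes its cost by a factor of $\alpha$. If the Label Cover instance has small value, even $\Omega(\alpha)$ times as many facilities divert too little traffic at half of the hubs.

We need a standard decoding fact. Given lists $L(u)\subseteq\Sigma_U$ and a number $K$, say that neighbors $u,u'$ of $z$ *$K$-collide* if both lists have size at most $K$ and $\rho_{uz}(L(u))\cap\rho_{u'z}(L(u'))\ne\emptyset$.

**Lemma 8.** *Suppose that the instance has value at most $\gamma$. Choose $z$ uniformly, and choose two of its neighbors independently and uniformly. They $K$-collide with probability at most $\gamma K^2$.*

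*Proof.* Label each $u$ by a random member of $L(u)$. Independently, label each $z$ by the projection of a random member of the list of a random neighbor. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $K^{-2}$ times the collision probability. ∎

### The Construction

Let $\alpha=\lfloor\frac12\sqrt{d/\ln d}\rfloor$, with $d$ large enough that $\alpha\ge5$. Then $d\ge8\alpha^2\ln\alpha$, so
$$\alpha^{1/d}\le1+\frac1{4\alpha^2}.\tag{3}$$

Take an instance from Theorem 1 with $\gamma=1/(256\alpha^3)$. Replacing every $z\in Z$ by the same number of copies preserves the value and biregularity. We may therefore assume that $|Z|\ge\alpha|U|$. Let $\Delta$ be the degree of the nodes of $Z$, and let $\mathcal H$ be the set of maps $h:\Sigma_Z\to\{1,\dots,\alpha\}$. Put
$$m=\frac1{\alpha|\mathcal H|},\qquad b=1+\frac1\alpha-\frac3{4\alpha^2}.$$

The network has a root $r$ and a *label node* $(u,a)$ for every $u\in U$ and $a\in\Sigma_U$. For each $z\in Z$ it has a gadget consisting of

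- a *hub* $z$, with demand $1$;
- a *gate* $(z,h)$ for each $h\in\mathcal H$, with demand $4m$;
- a *port* $(z,h,u)$ for each $h\in\mathcal H$ and each neighbor $u$ of $z$.

There are no other demands. Every node has opening cost $|Z|/|U|$. The undirected edges are as follows.

| Edge | Cost function |
|---|---|
| hub $z$ to root | $(x/b)^d$ |
| gate $(z,h)$ to hub $z$ | $\alpha+1+(x/m)^d$ |
| gate $(z,h)$ to root | $2\alpha$ |
| gate $(z,h)$ to port $(z,h,u)$ | $(\Delta x/(4m))^d$ |
| port $(z,h,u)$ to $(u,a)$, whenever $h(\rho_{uz}(a))=1$ | $\alpha$ |

For fixed $d$, the network has polynomial size.

### The Analysis

Given $F$ and a Nash flow, let $\varphi_v$ be the cost of a cheapest path from $v$ to $F$. Then $EQ(F)=\sum_vw_v\varphi_v$. Every edge $e=uv$ satisfies $\varphi_u-\varphi_v\le\ell_e(x_e)$, with equality if traffic crosses from $u$ to $v$. All loaded edges have positive cost. Hence traffic always moves to strictly smaller $\varphi$, and no edge is crossed in both directions.

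**Lemma 9.** *If the Label Cover instance has value $1$, then some $F$ has $B(F)+EQ(F)\le11|Z|$.*

*Proof.* Let $A$ satisfy all edges. Open $r$ and the nodes $(u,A(u))$, at cost at most $2|Z|$. Every gate $g$ has $\varphi_g\le2\alpha$. So the commuters at the gates of one gadget pay at most $(4/\alpha)\cdot2\alpha=8$ in total.

Call a gate $g=(z,h)$ *active* if $h(A(z))=1$. Exactly a $1/\alpha$ fraction of the gates of each gadget is active. Every port of an active gate is adjacent to an open label node, and so has $\varphi\le\alpha$.

Suppose that an active gate $g$ sends traffic to its hub. Then $\varphi_g>\alpha+1$. Each of its $\Delta$ port edges therefore has cost greater than $1$ and carries more than $4m/\Delta$ away from $g$. No traffic enters $g$ from the ports, the hub or the root. This is impossible, because the demand of $g$ is $4m$.

If any other gate sends $x>0$ to its hub, then $(x/m)^d\le\alpha$. By (3), $x\le m(1+\frac1{4\alpha})$. The load on the edge from the hub to the root is thus at most
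$$1+\frac1\alpha\Big(1-\frac1\alpha\Big)\Big(1+\frac1{4\alpha}\Big)\le b .$$
Hence $\varphi_z\le1$ for every hub, and $EQ(F)\le9|Z|$. ∎

**Lemma 10.** *If the Label Cover instance has value at most $\gamma$, then every feasible $F$ has $B(F)+EQ(F)\ge\alpha|Z|/20$.*

*Proof.* We may assume that $|F|\le\alpha|U|/20\le|Z|/20$, since otherwise the opening cost suffices. Let $L(u)=\{a:(u,a)\in F\}$. For $z\in Z$, let $\mu_z$ be the average of $|L(u)|/\alpha$ over the neighbors of $z$. Let $\nu_z$ be the probability that two independent random neighbors of $z$ $\alpha$-collide.

By biregularity, the average of $\mu_z$ is at most $1/20$. By Lemma 8, the average of $\nu_z$ is at most $1/(256\alpha)$. Call $z$ *typical* if $\mu_z\le1/4$, $\nu_z\le1/(64\alpha)$, and its gadget contains no node of $F$. By Markov's inequality, the fraction of hubs that are not typical is at most $\frac15+\frac14+\frac1{20}=\frac12$.

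We show that every typical hub has $\varphi_z>\alpha/2$. This gives $EQ(F)\ge\alpha|Z|/4$ and proves the lemma. Fix a typical $z$.

*Almost all gates are blocked.* Call a port *served* if it is adjacent to a label node in $F$. Call a gate *blocked* if at most half of its ports are served.

Choose $h\in\mathcal H$ uniformly. For each neighbor $u$ of $z$, let $I_u$ indicate that $|L(u)|>\alpha$ or that $(z,h,u)$ is served. Then $\mathbb E I_u\le|L(u)|/\alpha$. Unless $u$ and $u'$ $\alpha$-collide, $I_u$ and $I_{u'}$ are independent: either one of them is constant, or they depend on disjoint sets of coordinates of $h$.

The average $Y$ of the $I_u$ therefore has mean at most $\mu_z$ and variance at most $\nu_z$. By Chebyshev's inequality,
$$\Pr[Y>1/2]\le16\nu_z\le\frac1{4\alpha}.$$
So at least a $1-\frac1{4\alpha}$ fraction of the gates of $z$ is blocked.

*Blocked gates overload the hub.* Suppose that $\varphi_z\le\alpha/2$. Then no traffic goes from $z$ to a gate. We claim that every blocked gate $g$ sends at least $m$ to $z$. If $g$ sends less, then
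$$\varphi_g<\alpha/2+\alpha+2<2\alpha .$$
Consequently $g$ sends nothing directly to the root. It also sends nothing to an unserved port, because such traffic would have to cross at least two edges of cost $\alpha$ before reaching $F$.

Traffic through a served port must still cross one edge of cost $\alpha$. So the amount $x$ sent to such a port satisfies $(\Delta x/(4m))^d<\alpha$. The served ports together receive at most $2m\alpha^{1/d}<3m$. Thus less than $4m$ leaves $g$. This is a contradiction, and the claim follows.

All traffic at $z$ leaves along the edge to the root. Its load is at least
$$1+\frac1\alpha\Big(1-\frac1{4\alpha}\Big)=b+\frac1{2\alpha^2}\ge b\Big(1+\frac1{4\alpha^2}\Big).$$
By (3), this edge costs at least $\alpha$, contradicting $\varphi_z\le\alpha/2$. ∎

Lemmas 9 and 10 leave a gap of $\alpha/220$. With Theorem 1 we obtain the following.

**Theorem 3.** *For every sufficiently large fixed $d$, it is NP-hard to approximate FLSC within $\frac1{500}\sqrt{d/\ln d}$. This holds on undirected networks with a common opening cost and cost functions $a_e+b_ex^d$, where $a_e,b_e\ge0$.*

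## 6 Instances with a Single Source

The lower bound above relies on groups of commuters with very different travel times. With one source all commuters have the same travel time, and a much better ratio is possible. In this section the network may be directed or undirected, and the source is $s$. For the algorithm we rescale so that $w_s=1$, and $M$ refers to the Beckmann costs.

### The Algorithm

We let commuters stay at the source for a price $P$, and define
$$J_F(P)=M(w,[0]_F\wedge[P]_{\{s\}}).$$
As a minimum of affine functions of $P$, this function is concave. Its slope is the amount of demand that stays.

Each phase raises the price of staying and halves our bound on the slope. While selecting new facilities, we charge for their use at the previous price of staying. They thus receive no credit for shortening trips that are already cheap enough.

**Algorithm 2 (one source, with an estimate $Q>0$).**

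1. Set $F_0=\emptyset$, $\ k=\lceil\log_2(p+2)\rceil$ and $P_j=9jQ$.
2. For $j=0,\dots,k-1$, let
$$\Phi_j(A)=M\big(w,\ [0]_{F_j}\wedge[P_j]_A\wedge[P_{j+1}]_{\{s\}}\big),$$
and set $F_{j+1}=F_j\cup\mathrm{Greedy}(\Phi_j,2^{-j})$.
3. Return $F_k$.

### The Analysis

**Lemma 11.** *Suppose that some feasible $X$ has $B(X)+EQ(X)\le Q$. Then for $0\le j\le k$ we have $B(F_j)\le4.5jQ$ and*
$$J_{F_j}(P)-J_{F_j}(P_j)\le2^{-j}(P-P_j)\qquad\text{for all }P\ge P_j.\tag{4}$$

*Proof.* The case $j=0$ holds because $J_\emptyset(P)=P$. Assume the claim for $j<k$. Put $\eta=2^{-j}$ and $C=J_{F_j}(P_j)$. By (4), $\Phi_j(\emptyset)\le C+9\eta Q$.

Let $\psi$ be a dual optimum for $[0]_X$. By Lemma 2(a), $\psi_s=EQ(X)\le Q$. Adding $P_j$ to all coordinates of $\psi$ gives a dual optimum for $[P_j]_X$. By Lemma 1(b), $\Phi_j(X)$ then has a dual optimum whose coordinate at $s$ is at most $P_j+Q$. This vector is dual feasible for $J_{F_j}(P_j+Q)$. Hence
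$$\Phi_j(X)\le J_{F_j}(P_j+Q)\le C+\eta Q .$$
For the set $A$ chosen in this phase, Lemma 3(b) with $t=\ln9$ gives
$$\eta B(A)+\Phi_j(A)\le C+\big(\ln9+\tfrac89+1\big)\eta Q<C+4.5\,\eta Q.\tag{5}$$

Let $\pi'=[0]_{F_j}\wedge[P_j]_{A\cup\{s\}}$. Flow absorbed at price $P_j$ may as well stay at $s$, so $M(w,\pi')=C$. In particular $\Phi_j(A)\ge C$, and (5) gives $B(A)\le4.5Q$.

Finally, apply Lemma 1(a) to $\pi'$ and $\pi=[0]_{F_{j+1}}\wedge[P_{j+1}]_{\{s\}}$. Their minimum is the price vector of $J_{F_{j+1}}(P_j)$, and their maximum is that of $\Phi_j(A)$. Therefore
$$J_{F_{j+1}}(P_{j+1})-J_{F_{j+1}}(P_j)\le\Phi_j(A)-C\le\frac\eta2\,(P_{j+1}-P_j).$$
Concavity now gives (4) for $j+1$. ∎

**Theorem 4.** *Single-source FLSC, with cost functions of degree at most $d$ and nonnegative coefficients, has a polynomial-time $O(\log d)$-approximation on directed and undirected networks.*

*Proof.* We try the powers of two for $Q$ and keep the best feasible output. Consider a value of $Q$ between the optimum and twice the optimum, and let $F=F_k$. This set is feasible, since otherwise $J_F(P)=P$, contrary to (4).

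Put $y=p/(p+1)$, and let $L$ be the equilibrium path cost when the demand is $y$. By Lemma 2(a), a dual optimum for $\Psi_F(y)$ has coordinate $L$ at $s$. Using it in (1) with demand $1$ gives
$$J_F(L)\ge\Psi_F(y)+(1-y)L.$$
Letting $1-y$ units stay gives $J_F(P_k)\le\Psi_F(y)+(1-y)P_k$. Since $1-y>2^{-k}$, the case $L>P_k$ would contradict (4). So $L\le9kQ$.

We have $1+y/p=(1+2/p)y$. Apply Lemma 2(c) first with base demand $1$ and then with base demand $y$:
$$\begin{aligned}\frac yp\,EQ(F)&\le\Psi_F(1+y/p)-\Psi_F(1)\\&\le\Psi_F\big((1+2/p)y\big)-\Psi_F(y)\le\frac{e^2-1}p\,yL .\end{aligned}$$
Hence $EQ(F)\le58kQ$. Together with $B(F)\le4.5kQ$, this proves the theorem. ∎

### The Logarithm Is Necessary

We need hard covering instances in which each element lies in few sets.

**Lemma 12.** *Fix an integer $t\ge2$ and let $\zeta=e^{-t-2}/(2t+2)$. There is $q=t^{O(1)}$ such that, given an integer $n_0\ge1$ and a set system in which each element lies in at most $q$ sets, it is NP-hard to distinguish the following cases:*

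*(i) some $n_0$ sets cover all elements;*

*(ii) every family of at most $tn_0$ sets leaves at least a $\zeta$ fraction of the elements uncovered.*

*Proof.* Put $k=t+2$ and $K=k(t+1)$. Apply Theorem 1 with $\gamma=1/((t+1)k^2K^2)$, and let $n_0=|U|$.

The elements are the tuples $(z,u_1,\dots,u_k,\chi)$, where the $u_i$ are neighbors of $z$ and $\chi:\Sigma_Z\to\{1,\dots,k\}$. There is a set $(u,a)$ for each $u\in U$ and $a\in\Sigma_U$. It contains such a tuple if $u=u_i$ and $\chi(\rho_{uz}(a))=i$ for some $i$. Each element lies in at most $q=k|\Sigma_U|=t^{O(1)}$ sets. A labeling $A$ satisfying all edges gives the cover $\{(u,A(u)):u\in U\}$.

Now let the value be at most $\gamma$. A family of at most $tn_0$ sets defines lists $L(u)$ of average size at most $t$. Choose $(z,u_1,\dots,u_k)$ uniformly. By Markov's inequality, $\sum_i|L(u_i)|\le K$ with probability at least $1/(t+1)$. By Lemma 8, some pair $K$-collides with probability at most $\binom k2\gamma K^2\le1/(2t+2)$.

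So with probability at least $1/(2t+2)$, the $k$ projected lists are pairwise disjoint and have total size at most $K$. A random $\chi$ then gives an uncovered element with probability at least $(1-1/k)^K\ge e^{-K/(k-1)}=e^{-t-2}$. ∎

**Theorem 5.** *For every sufficiently large fixed $d$, both FLCC and FLSC are NP-hard to approximate within $\ln d-O(\ln\ln d)$. This holds with one source and cost functions $b_ex^d$, on undirected as well as directed networks.*

*Proof.* Take an instance from Lemma 12 with $N$ elements and $I$ incidences, and put $W=N+I\le2qN$. Create a source $s$ with demand $W$, a root $r$, and a node for each set and each element. Opening costs are $0$ at $r$, $1$ at the sets, and $tn_0$ elsewhere. The edges have the following *widths* $u_e$, and edges of width zero are omitted.

- The source is joined to each element with width $1$, and to each set with width equal to its size.
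- Each set is joined to each of its elements with width $1$.
- Each element is joined to $r$ with width equal to the number of sets containing it.

Let $\ell_e(x)=\kappa(x/u_e)^d$, where $\kappa=n_0/(3tW)$. The Beckmann potential equals $RC/p$. So Nash flows are optimal, and the two problems coincide.

In case (i), open $r$ and the cover. Fill every edge at $s$ to its width. Each unopened set forwards one unit to each of its elements, which pass it on to $r$. Each element sends the unit it received from $s$ to an open set. No width is exceeded, and the total width is at most $3W$. The total cost is at most $n_0(1+1/t)$.

In case (ii), consider any $F$ with $B(F)<tn_0$. It contains only sets and possibly $r$, and it leaves $N'\ge\zeta N$ elements uncovered. Consider the cut around $s$, the unopened sets and the uncovered elements. All $W$ units must cross it.

Let $I_o$ count the incidences of open sets, and let $I'$ count those of uncovered elements. The width of the cut is
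$$I_o+(N-N')+(I-I_o-I')+I'=W-N'.$$
By Jensen's inequality, the routing cost is at least
$$\kappa W\Big(\frac W{W-N'}\Big)^d\ge\frac{n_0}{3t}\,e^{d\zeta/(2q)}.$$
This is at least $tn_0$ when $d\ge(2q/\zeta)\ln(3t^2)=e^tt^{O(1)}$. We may thus take $t=\ln d-O(\ln\ln d)$, and the gap is $t/(1+1/t)>t-1$.

For directed networks, replace every edge by two opposite arcs. The same argument applies. ∎

## 7 Conclusion and Open Problems

For polynomial costs with nonnegative coefficients on undirected networks, selfish routing raises the approximation threshold of Facility Location from about $\ln d$ to the order of the square root of the Price of Anarchy. With one source it changes the threshold by at most a constant factor.

Our bounds for FLSC are tight only up to constants. The exact thresholds for small degrees, starting with affine costs, remain open. It would also be interesting to know whether the square root persists for discrete commuters, whose equilibria need not minimize the potential and may differ in cost.

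## Appendix A: On Finite Precision

Let $N$ be the input length, and recall that $d\le N$. The optimum is zero exactly when every source can reach a node of opening cost zero along edges whose cost functions vanish identically. We test this first by a graph search.

In every other case, each solution either pays a positive opening cost or sends at least $\min_{s\in S}w_s/|E|$ across an edge with a nonzero cost function. Its value is then at least $2^{-\mathrm{poly}(N)}$, for both total and Beckmann costs. Opening all sources costs at most $2^{\mathrm{poly}(N)}$. These bounds show that Lemma 4 makes at most $\mathrm{poly}(N)/\eta$ moves. They also show that Lemma 5 makes polynomially many moves, and that polynomially many estimates $Q$ suffice in Theorem 4.

Each $M(w,\pi)$ is a separable convex minimum cost flow problem, whose variables may be bounded by the total demand. A feasible rational solution with additive error $\xi$ can be computed in time polynomial in the size of the data and $\log(1/\xi)$ [14]. If Greedy uses these approximate values, then (2) holds with additive error $O(n\xi)$, and so do both conclusions of Lemma 3.

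The proofs of Lemmas 4 and 5 use only the feasibility and the values of the computed flows. In Lemma 4 we recompute $f$ from the instance and the current set before each move, so bit lengths do not accumulate. Irrational parameters are rounded to polynomially many bits. Taking $\xi=2^{-\mathrm{poly}(N)}$ small enough makes all errors negligible relative to the optimum. In Lemma 11 they are absorbed by the strict inequality in (5).

To compare the outputs in Theorem 4, it suffices to evaluate $p(\Psi_F(1+1/p)-\Psi_F(1))$. By Lemma 2(c), this lies between $EQ(F)$ and $(e-1)EQ(F)$. No algorithm for FLSC needs to compute an equilibrium exactly. Each returns a set of facilities, and its guarantee concerns the exact Nash flows for that set.
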